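# NECESSARY AND SUFFICIENT CONSTRAINT QUALIFICATIONS FOR DIRECTIONAL DIFFERENTIABILITY OF THE VALUE FUNCTION OF MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric mathematical programs with equilibrium constraints (MPEC) with $C^1$ data. Guo, Lin, Ye, and Zhang proved that the value function is directionally differentiable under restricted inf-compactness, provided that MPEC relaxed constant rank regularity and the MPEC no nonzero abnormal multiplier constraint qualification hold at every optimal solution. We replace each of these two constraint qualifications by a strictly weaker one. The first new condition asks for an error bound on each face of the unperturbed linearized system. The second excludes only those abnormal multipliers that fail a rank test. If both hold at every optimal solution, then under restricted inf-compactness the value function is Hadamard directionally differentiable and the known min-max formula remains valid. Conversely, suppose that either condition fails at a feasible point. Then there are a $C^1$ perturbation of the right-hand side and a $C^1$ objective, with that point as unique minimizer and with restricted inf-compactness, for which the directional derivative does not exist. The two conditions thus characterize the constraint systems that guarantee directional differentiability for all such perturbations and objectives.

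**Key words.** parametric mathematical program with equilibrium constraints, value function, directional derivative, error bound, abnormal multiplier, weakest constraint qualification

**AMS subject classifications.** 90C26, 90C30, 90C31, 90C33

## 1. Introduction

The directional derivative of the optimal value is the basic measure of how an optimization model reacts to a change in its data. We study it for the mathematical program with equilibrium constraints (MPEC)

$$
(\mathrm{MPEC}_p)\qquad \min_x\ f(x,p)\quad\text{s.t.}\quad g(x,p)\le 0,\quad h(x,p)=0,\quad 0\le G(x,p)\perp H(x,p)\ge 0 .
$$

Here $f,g,h,G,H$ are $C^1$ on $\mathbb R^{n_1}\times\mathbb R^{n_2}$, with values in $\mathbb R,\mathbb R^{m_1},\mathbb R^{m_2},\mathbb R^m,\mathbb R^m$, respectively. With $\mathcal X(p)$ the feasible region, the value function and the solution mapping are

$$
\mathcal V(p):=\inf\{f(x,p)\mid x\in\mathcal X(p)\},\qquad \mathcal O(p):=\{x\in\mathcal X(p)\mid f(x,p)=\mathcal V(p)\}.
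$$

For nonlinear programs ($m=0$), Gauvin and Dubeau [7] bounded the Dini derivatives of $\mathcal V$ under the Mangasarian–Fromovitz constraint qualification (MFCQ) and a compactness assumption. Their bounds need not agree. Janin [13] obtained the directional derivative by adding a constant rank condition. Minchenko and Stakhovski [15] weakened that condition to relaxed constant rank (RCR) regularity.

For MPECs, Hu and Ralph [12] computed the derivative under the MPEC linear independence constraint qualification. Guo, Lin, Ye, and Zhang [11, Theorem 3.11] proved that it exists in every direction under restricted inf-compactness, MPEC-RCR regularity, and the MPEC no nonzero abnormal multiplier constraint qualification (MPEC-NNAMCQ). Later, Bai and Ye [3, Proposition 4.3] replaced the NNAMCQ for nonlinear programs by Robinson stability in a given direction, while keeping RCR regularity. In [4] they derived Dini bounds for general set constraints, which give a derivative when the Clarke multipliers are unique. All of these conditions are only sufficient.

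In this paper, we determine exactly what the unperturbed constraints must satisfy for the conclusion of [11, Theorem 3.11] to be guaranteed. We introduce a *facial error bound condition* (MPEC-FEB), which is strictly weaker than MPEC-RCR regularity, and a *basic NNAMCQ* (MPEC-BNNAMCQ), which is strictly weaker than the MPEC-NNAMCQ. The results are as follows.

- Under restricted inf-compactness, the two conditions at every optimal solution imply Hadamard directional differentiability, with the formula of [11] (Theorem 3.8). For a given objective, one error bound for each piece of the MPEC suffices.
- A version for a single direction (Theorem 3.9) contains [11, Theorem 3.9] and [3, Proposition 4.3].
- Both conditions are necessary for the directional derivative to exist for all $C^1$ perturbations and all $C^1$ objectives that have the given point as unique minimizer and satisfy restricted inf-compactness (Theorem 4.2).

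The MPEC-BNNAMCQ reduces to the MFCQ when no complementarity pair is biactive. In general it allows value functions that are discontinuous at points arbitrarily close to the reference parameter (Example 3.11). Our necessity result concerns conditions on the constraints, as does the theorem of Gould and Tolle [10] on the existence of multipliers. An individual problem may have a directionally differentiable value function for other reasons, such as convexity or a second-order sufficient condition [5, Chapter 4]. We do not subsume results of that kind.

Several of our ideas have precedents. Conditions imposed on the constraints that vanish along critical directions appear in second-order optimality theory; see Andreani et al. [1] and the critical regularity condition of Minchenko and Leschov [14]. Lemma 3.2 says that each face system can be reduced to a subsystem satisfying the MFCQ, in the spirit of the MFCQ-reducibility used in [2]. Our lower estimate follows [11, 15] in comparing a perturbed solution with an unperturbed feasible point, but it selects that point differently. To our knowledge, the MPEC-BNNAMCQ and the characterization in Theorem 4.2 are new.

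## 2. Preliminaries

Norms are Euclidean, and $\mathcal B_\delta(x)$ is the open ball of radius $\delta$ about $x$. For a vector $y$ and an index set $S$, we write $y_S$ for the subvector and $\operatorname{supp}y:=\{i\mid y_i\neq0\}$. For a matrix $A$, the submatrix of rows in $S$ is $A_S$. For vector-valued maps, $\nabla$ denotes the Jacobian. We set $\inf\emptyset:=+\infty$.

### 2.1. Variational analysis

Let $\mathcal N_\Gamma$ denote the limiting normal cone to a closed set $\Gamma$; see [16].

**Proposition 2.1** (see [9, Corollary 3.7]). *Let $\Theta$ be $C^1$, let $\Gamma$ be closed, and let $\Theta(x^*,p^*)\in\Gamma$. Suppose that $\eta=0$ is the only vector in $\mathcal N_\Gamma(\Theta(x^*,p^*))$ with $\nabla_x\Theta(x^*,p^*)^\top\eta=0$. Then there are $\kappa,\delta>0$ such that*

$$
\operatorname{dist}\big(x,\{z\mid \Theta(z,p)\in\Gamma\}\big)\le\kappa\operatorname{dist}(\Theta(x,p),\Gamma)\qquad\forall x\in\mathcal B_\delta(x^*),\ \forall p\in\mathcal B_\delta(p^*).
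$$

The directional derivative of $\mathcal V$ is $\mathcal D\mathcal V(p^*;d):=\lim_{t\downarrow0}t^{-1}(\mathcal V(p^*+td)-\mathcal V(p^*))$. We call $\mathcal V$ *Hadamard directionally differentiable* at $p^*$ if, for every $d$, the quotient $t^{-1}(\mathcal V(p^*+td')-\mathcal V(p^*))$ has a finite limit as $t\downarrow0$ and $d'\to d$.

**Proposition 2.2** (see [16, Theorem 7.21]). *If $\mathcal V$ is Hadamard directionally differentiable at $p^*$, then $\mathcal D\mathcal V(p^*;\cdot)$ is continuous and*

$$
\mathcal V(p)=\mathcal V(p^*)+\mathcal D\mathcal V(p^*;p-p^*)+o(\|p-p^*\|).\tag{2.1}
$$

### 2.2. Local form of the constraints

Fix $x^*\in\mathcal X(p^*)$. With all functions evaluated at $(x^*,p^*)$, put

$$
I_g^*:=\{i\mid g_i=0\},\quad \mathcal I^*:=\{i\mid G_i=0<H_i\},\quad \mathcal J^*:=\{i\mid G_i=0=H_i\},\quad \mathcal K^*:=\{i\mid G_i>0=H_i\}.
$$

We collect the active constraint functions in one map $\Phi=(\Phi_i)_{i\in E}$, where $E=E_+\cup E_0$:

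- $E_+$ labels the functions $-g_i$ $(i\in I_g^*)$ and $G_i,H_i$ $(i\in\mathcal J^*)$;
- $E_0$ labels the functions $h_j$ $(j=1,\dots,m_2)$, $G_i$ $(i\in\mathcal I^*)$, and $H_i$ $(i\in\mathcal K^*)$.

The name of a function also serves as its label. Let $\Sigma$ be the family of subsets of $E_+$ that do not contain both $G_i$ and $H_i$ for any $i\in\mathcal J^*$. Define

$$
K_S:=\{y\in\mathbb R^E\mid y\ge0,\ \operatorname{supp}y\subseteq S\},\qquad K:=\bigcup_{S\in\Sigma}K_S .
$$

Then $\Phi(x^*,p^*)=0$, and for $(x,p)$ near $(x^*,p^*)$,

$$
x\in\mathcal X(p)\iff\Phi(x,p)\in K.\tag{2.2}
$$

The maximal members of $\Sigma$ correspond to the usual pieces of the MPEC. They are the sets

$$
T_{\mathcal J}:=\{-g_i\mid i\in I_g^*\}\cup\{H_i\mid i\in\mathcal J\}\cup\{G_i\mid i\in\mathcal J^*\setminus\mathcal J\},\qquad \mathcal J\subseteq\mathcal J^*.
$$

We write $\Phi^0:=\Phi(\cdot,p^*)$, $A:=\nabla_x\Phi(x^*,p^*)$, $B:=\nabla_p\Phi(x^*,p^*)$, and $c:=\nabla_xf(x^*,p^*)$. The linearized feasible set and the linearized optimal value in direction $d$ are

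$$
\mathbb L(x^*;d):=\{w\mid Aw+Bd\in K\},\qquad \ell(x^*;d):=\inf_{w\in\mathbb L(x^*;d)}\big(c^\top w+\nabla_pf(x^*,p^*)^\top d\big).
$$

All of these objects depend on $x^*$.

### 2.3. Directional differentiability under constant rank

Let $\mathcal L^r:=rf+g^\top\lambda+h^\top\mu-G^\top u-H^\top v$. We always require multipliers to satisfy

$$
\lambda\ge0,\qquad\lambda_i=0\ (i\notin I_g^*),\qquad u_i=0\ (i\in\mathcal K^*),\qquad v_i=0\ (i\in\mathcal I^*).
$$

For $\mathcal J\subseteq\mathcal J^*$, let $\mathcal M_{\mathcal J}(x^*)$ be the set of multipliers such that $\nabla_x\mathcal L^1=0$ at $(x^*,p^*)$, $u_i\ge0$ for $i\in\mathcal J^*\setminus\mathcal J$, and $v_i\ge0$ for $i\in\mathcal J$.

A multiplier is an *abnormal M-multiplier* if $\nabla_x\mathcal L^0=0$ at $(x^*,p^*)$ and, for each $i\in\mathcal J^*$, either $u_iv_i=0$ or $u_i,v_i>0$. We identify it with the vector $\eta\in\mathbb R^E$ formed by the corresponding entries of $(-\lambda,\mu,-u,-v)$. The equation $\nabla_x\mathcal L^0=0$ then reads $A^\top\eta=0$.

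**Definition 2.3** (see [11]). The *MPEC-NNAMCQ* holds at $x^*$ if the only abnormal M-multiplier is zero. *MPEC-RCR regularity* holds at $x^*$ if $\nabla_x\Phi_Z(x,p)$ has constant rank near $(x^*,p^*)$ for every $Z$ with $E_0\subseteq Z\subseteq E$.

**Definition 2.4** (see [6, Hypothesis 6.5.1]). *Restricted inf-compactness* holds around $p^*$ if $\mathcal V(p^*)$ is finite and there are a compact set $\Omega$ and $\epsilon_0>0$ such that $\mathcal O(p)\cap\Omega\ne\emptyset$ whenever $p\in\mathcal B_{\epsilon_0}(p^*)$ and $\mathcal V(p)<\mathcal V(p^*)+\epsilon_0$.

The following is the result that we improve.

**Proposition 2.5** (see [11, Theorem 3.11]). *Let restricted inf-compactness hold around $p^*$, and let MPEC-RCR regularity and the MPEC-NNAMCQ hold at each $x^*\in\mathcal O(p^*)$. Then, for every $d$, the directional derivative exists and*

$$
\mathcal D\mathcal V(p^*;d)=\min_{x^*\in\mathcal O(p^*)}\ell(x^*;d)=\min_{x^*\in\mathcal O(p^*)}\ \min_{\mathcal J\subseteq\mathcal J^*}\ \sup_{(\lambda,\mu,u,v)\in\mathcal M_{\mathcal J}(x^*)}\nabla_p\mathcal L^1(x^*,p^*;\lambda,\mu,u,v)^\top d.\tag{2.3}
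$$

We write a supremum because the linearization of an individual piece may be infeasible.

## 3. Directional differentiability of the value function

### 3.1. Two constraint qualifications

We call $S\in\Sigma$ *facial* if $S=\operatorname{supp}Aw$ for some $w$ with $Aw\in K$. For a maximal $T\in\Sigma$, put

$$
C_T:=\{w\mid Aw\in K_T,\ c^\top w\le0\},\qquad S_T:=\bigcup_{w\in C_T}\operatorname{supp}Aw .
$$

The set $C_T$ is a convex cone on which $Aw\ge0$. Hence some $\bar w\in C_T$ has $\operatorname{supp}A\bar w=S_T$, and so $S_T$ is facial.

**Definition 3.1.** For $S\in\Sigma$, let $M_S:=\{x\mid\Phi^0(x)\in K_S\}$. We say that $S$ *has an error bound* if there are $\kappa,\delta>0$ with

$$
\operatorname{dist}(x,M_S)\le\kappa\operatorname{dist}(\Phi^0(x),K_S)\qquad\forall x\in\mathcal B_\delta(x^*).\tag{3.1}
$$

The *facial error bound condition* (MPEC-FEB) holds at $x^*$ if every facial set has an error bound. The *critical facial error bound condition* (MPEC-CFEB) holds at $x^*$ if $S_T$ has an error bound for every maximal $T\in\Sigma$.

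The MPEC-FEB does not involve the objective, and it implies the MPEC-CFEB for every objective. The next lemma gives a test for (3.1) that does not involve distances.

**Lemma 3.2.** *Let $S$ be facial and $Z:=E\setminus S$. Choose $Z_0\subseteq Z$ so that the rows of $A_{Z_0}$ form a basis of the row space of $A_Z$. Then $S$ has an error bound if and only if, for all $x$ near $x^*$,*

$$
\Phi^0_{Z_0}(x)=0,\quad\Phi^0_S(x)\ge0\quad\Longrightarrow\quad\Phi^0_Z(x)=0.\tag{3.2}
$$

*This is the case if $\nabla\Phi_Z^0$ has constant rank near $x^*$. In particular, MPEC-RCR regularity implies the MPEC-FEB.*

*Proof.* There is a $w$ with $A_Zw=0$ and $A_Sw>0$. Hence the system $\Phi^0_{Z_0}=0$, $\Phi^0_S\ge0$ satisfies the MFCQ at $x^*$, and it has a local error bound by Proposition 2.1. If (3.2) holds, its solution set agrees with $M_S$ near $x^*$. Its residual is at most $\operatorname{dist}(\Phi^0(x),K_S)$, so (3.1) follows.

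Conversely, suppose that (3.1) holds and that (3.2) fails along $x^k\to x^*$. Let $z^k$ be a projection of $x^k$ onto $M_S$. Then $z^k\to x^*$ and

$$
\Phi_Z^0(x^k)=A_Z(x^k-z^k)+o(\|x^k-z^k\|).
$$

The rows in $Z_0$ give $A_{Z_0}(x^k-z^k)=o(\|x^k-z^k\|)$. The same estimate then holds for $A_Z$. Thus

$$
0<\operatorname{dist}(\Phi^0(x^k),K_S)=\|\Phi^0_Z(x^k)\|=o(\|x^k-z^k\|),
$$

which contradicts (3.1).

Finally, let $\nabla\Phi_Z^0$ have constant rank near $x^*$. Then its rows remain in the row space of $\nabla\Phi^0_{Z_0}$. Hence $\Phi_Z^0$ is locally constant on the manifold $\{\Phi^0_{Z_0}=0\}$, which gives (3.2). The last assertion follows because $E_0\subseteq Z$. $\square$

We call $S\in\Sigma$ *basic* if $\operatorname{rank}A_{E\setminus S}=\operatorname{rank}A$. Equivalently, no nonzero vector $Az$ has its support in $S$. Subsets of basic sets are basic. Put

$$
K_b:=\bigcup_{S\text{ basic}}K_S\subseteq K,\qquad\mathbb L_b(x^*;d):=\{w\mid Aw+Bd\in K_b\}.
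$$

To an abnormal M-multiplier $\eta$ we attach the set

$$
S(\eta):=\{G_i\mid i\in\mathcal J^*,\ v_i<0\}\cup\{H_i\mid i\in\mathcal J^*,\ u_i<0\}\in\Sigma .
$$

**Definition 3.3.** The *basic NNAMCQ* (MPEC-BNNAMCQ) holds at $x^*$ if there is no nonzero abnormal M-multiplier $\eta$ for which $S(\eta)$ is basic.

In words, a nonzero abnormal M-multiplier is allowed whenever deleting the gradients labeled by $S(\eta)$ lowers the rank of the active gradients. The MPEC-NNAMCQ clearly implies this condition. If $\mathcal J^*=\emptyset$, then $S(\eta)=\emptyset$ is basic, and the condition is the MFCQ for the system (2.2).

For $S\in\Sigma$, define

$$
N_S:=\{\eta\in\mathbb R^E\mid\eta_S=0,\ \eta_j\le0\text{ whenever }S\cup\{j\}\in\Sigma\}.
$$

**Lemma 3.4.** *The MPEC-BNNAMCQ holds if and only if $N_S\cap\ker A^\top=\{0\}$ for every basic $S$. In that case $\mathcal N_{K_b}(0)\cap\ker A^\top=\{0\}$.*

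*Proof.* Let $S\in\Sigma$ and $\eta\in N_S\cap\ker A^\top$. Then $\lambda\ge0$. If $i\in\mathcal J^*$ and $v_i<0$, the entry of $\eta$ labeled $H_i$ is positive. This forces $G_i\in S$, and hence $u_i=0$. The same holds with $u$ and $v$ exchanged. Therefore $\eta$ is an abnormal M-multiplier with $S(\eta)\subseteq S$. Conversely, every abnormal M-multiplier $\eta$ belongs to $N_{S(\eta)}$. Since subsets of basic sets are basic, the equivalence follows.

Let $y\in K_b$ have support $S$. Near $y$, the set $K_b-y$ is the union of the cones $K_{S'}+\operatorname{span}K_S$ over the basic sets $S'\supseteq S$. So the regular normal cone to $K_b$ at $y$ is

$$
N_S^b:=\{\eta\mid\eta_S=0,\ \eta_j\le0\text{ whenever }S\cup\{j\}\text{ is basic}\}.
$$

Consequently $\mathcal N_{K_b}(0)$ is the union of the cones $N_S^b$ over all basic $S$.

Take a basic $S$ and $\eta\in N_S^b\cap\ker A^\top$. Suppose that $S\cup\{j\}\in\Sigma$ is not basic. Then some $Az\neq0$ is supported in $S\cup\{j\}$, and $(Az)_j\ne0$ because $S$ is basic. From $0=\eta^\top Az=\eta_j(Az)_j$ we obtain $\eta_j=0$. Hence $\eta\in N_S$, and the MPEC-BNNAMCQ gives $\eta=0$. $\square$

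*Remark 3.5.* The same computation gives $\mathcal N_K(0)=\bigcup_{S\in\Sigma}N_S$. Thus the MPEC-NNAMCQ says that $N_S\cap\ker A^\top=\{0\}$ for all $S\in\Sigma$, and it is the hypothesis of Proposition 2.1 for $\Theta=\Phi$ and $\Gamma=K$. The MPEC-BNNAMCQ keeps only the basic sets. It can be checked by finitely many linear programs.

### 3.2. The directional derivative

We first prove a lower estimate. It uses no assumption on abnormal multipliers.

**Lemma 3.6.** *Let $x^*\in\mathcal O(p^*)$ satisfy the MPEC-CFEB. Then:*

(a) *$c^\top w\ge0$ whenever $Aw\in K$.*

(b) *If $t_k\downarrow0$, $(p^k-p^*)/t_k\to d$, $x^k\in\mathcal X(p^k)$, and $x^k\to x^*$, then*

$$
\liminf_{k\to\infty}\frac{f(x^k,p^k)-f(x^*,p^*)}{t_k}\ge\ell(x^*;d).
$$

*Proof.* (a) Suppose that $Aw\in K_T$ for a maximal $T$ and that $c^\top w<0$. Then $w\in C_T$, so $Aw\in K_{S_T}$. By (3.1), $\operatorname{dist}(x^*+tw,M_{S_T})=o(t)$. By (2.2), points of $M_{S_T}$ near $x^*$ are feasible for $p^*$. We obtain feasible points $x^*+tw+o(t)$ with objective value below $f(x^*,p^*)$, a contradiction.

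(b) Pass to a subsequence that realizes the lower limit and along which $y^k:=\Phi(x^k,p^k)$ lies in $K_T$ for one maximal $T$. Put

$$
S:=S_T,\qquad Z:=E\setminus S,\qquad\tau_k:=t_k+\|y_Z^k\|.
$$

Choose $\bar w\in C_T$ with $\operatorname{supp}A\bar w=S$. By (a), $c^\top\bar w=0$.

Let $z^k$ be a projection of $x^k$ onto $M_S$. Then $z^k\to x^*$, and $z^k\in\mathcal X(p^*)$ for large $k$. By (3.1),

$$
\|x^k-z^k\|\le\kappa\big(\|\Phi^0(x^k)-y^k\|+\|y_Z^k\|\big)=O(\tau_k).
$$

We may therefore assume that $(x^k-z^k)/\tau_k\to w$ and $t_k/\tau_k\to\alpha\in[0,1]$. Since $\Phi$ is $C^1$,

$$
\frac{y^k-\Phi^0(z^k)}{\tau_k}\to q:=Aw+\alpha Bd .
$$

We have $\Phi_Z^0(z^k)=0$, so $q_Z=\lim y_Z^k/\tau_k$. Thus $q$ is nonnegative on $T\setminus S$, vanishes outside $T$, and satisfies $\|q_Z\|=1-\alpha$. For a sufficiently large $s>0$, the vector $\hat w:=w+s\bar w$ then satisfies

$$
A\hat w+\alpha Bd\in K_T,\qquad\|(A\hat w+\alpha Bd)_Z\|=1-\alpha,\qquad c^\top\hat w=c^\top w .
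$$

Since $f(z^k,p^*)\ge f(x^*,p^*)$ and $f$ is $C^1$,

$$
\liminf_{k\to\infty}\frac{f(x^k,p^k)-f(x^*,p^*)}{\tau_k}\ge\lim_{k\to\infty}\frac{f(x^k,p^k)-f(z^k,p^*)}{\tau_k}=c^\top\hat w+\alpha\nabla_pf(x^*,p^*)^\top d.\tag{3.3}
$$

If $\alpha>0$, then $\hat w/\alpha\in\mathbb L(x^*;d)$, and dividing (3.3) by $\alpha$ proves the claim.

If $\alpha=0$, then $A\hat w\in K_T$ has a nonzero entry outside $S_T$. Hence $\hat w\notin C_T$, which means that $c^\top\hat w>0$. Since $\tau_k/t_k\to\infty$, (3.3) shows that the lower limit in (b) is $+\infty$. $\square$

The next lemma explains why only basic sets matter for the upper estimate.

**Lemma 3.7.** *Suppose that $c^\top w\ge0$ whenever $Aw\in K$. Then, for every $d$,*

$$
\ell(x^*;d)=\inf_{w\in\mathbb L_b(x^*;d)}\big(c^\top w+\nabla_pf(x^*,p^*)^\top d\big)=\min_{\mathcal J\subseteq\mathcal J^*}\ \sup_{\mathcal M_{\mathcal J}(x^*)}\nabla_p\mathcal L^1(x^*,p^*;\cdot)^\top d>-\infty .
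$$

*Proof.* Let $w\in\mathbb L(x^*;d)$ and $y:=Aw+Bd$. Suppose that $S:=\operatorname{supp}y$ is not basic, and choose $z$ with $Az\ne0$ and $\operatorname{supp}Az\subseteq S$.

We can choose the sign of $z$ so that $c^\top z\le0$ and $Az$ has a negative entry. Indeed, if $c^\top z<0$, then $Az\ge0$ would give $Az\in K$, contrary to the hypothesis. If $c^\top z=0$, both signs are available.

Let $s>0$ be the largest number with $y+sAz\ge0$. Then $w+sz\in\mathbb L(x^*;d)$, the objective value has not increased, and $y+sAz$ has a smaller support than $y$. After finitely many such steps we reach $\mathbb L_b(x^*;d)$. This proves the first equality.

For each $\mathcal J$, the hypothesis and Farkas' lemma give $\mathcal M_{\mathcal J}(x^*)\ne\emptyset$. This set is the dual feasible set of the linear program with constraint $Aw+Bd\in K_{T_{\mathcal J}}$. The primal and dual values therefore agree and exceed $-\infty$. Taking the minimum over $\mathcal J$ completes the proof. $\square$

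**Theorem 3.8.** *Let restricted inf-compactness hold around $p^*$. Suppose that the MPEC-CFEB (for instance, the MPEC-FEB) and the MPEC-BNNAMCQ hold at each $x^*\in\mathcal O(p^*)$. Then $\mathcal V$ is Hadamard directionally differentiable at $p^*$, formula (2.3) holds for every $d$, and so does the expansion (2.1).*

*Proof.* Let $t_k\downarrow0$ and $d^k\to d$. Put

$$
p^k:=p^*+t_kd^k,\qquad\Delta_k:=\frac{\mathcal V(p^k)-\mathcal V(p^*)}{t_k}.
$$

Restricted inf-compactness gives $\mathcal O(p^*)\neq\emptyset$. Fix $x^*\in\mathcal O(p^*)$ and set $\mathcal X_b(p):=\{x\mid\Phi(x,p)\in K_b\}$. By Lemma 3.4 and Proposition 2.1,

$$
\operatorname{dist}(x,\mathcal X_b(p))\le\kappa\operatorname{dist}(\Phi(x,p),K_b)\tag{3.4}
$$

for $(x,p)$ near $(x^*,p^*)$. Taking $x=x^*$, we find $z^k\in\mathcal X_b(p^k)$ with $\|z^k-x^*\|=O(t_k)$. As $K_b$ is a closed cone, every cluster point of $(z^k-x^*)/t_k$ belongs to $\mathbb L_b(x^*;d)$. Hence $\ell(x^*;d)<+\infty$.

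Now let $w\in\mathbb L_b(x^*;d)$ be arbitrary. Then $\operatorname{dist}(\Phi(x^*+t_kw,p^k),K_b)=o(t_k)$. By (3.4) and (2.2), there are points $x^*+t_kw+o(t_k)$ in $\mathcal X(p^k)$. It follows that

$$
\limsup_k\Delta_k\le c^\top w+\nabla_pf(x^*,p^*)^\top d .
$$

By Lemmas 3.6(a) and 3.7, we conclude that

$$
\limsup_k\Delta_k\le\inf_{x^*\in\mathcal O(p^*)}\ell(x^*;d)<+\infty.\tag{3.5}
$$

By (3.5) and restricted inf-compactness, there are $x^k\in\mathcal O(p^k)\cap\Omega$ for large $k$. Pass to a subsequence that realizes $\liminf_k\Delta_k$ and along which $x^k\to\bar x$. The graph of $\mathcal X$ is closed, and $f(\bar x,p^*)=\lim_k\mathcal V(p^k)\le\mathcal V(p^*)$. Hence $\bar x\in\mathcal O(p^*)$. Lemmas 3.6(b) and 3.7, applied at $\bar x$, give

$$
\liminf_k\Delta_k\ge\ell(\bar x;d)>-\infty .
$$

Together with (3.5), this shows that $\Delta_k$ converges to the finite number $\min_{x^*\in\mathcal O(p^*)}\ell(x^*;d)$. The dual formula follows from Lemma 3.7, and (2.1) follows from Proposition 2.2. $\square$

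We next consider a single direction $d$. Define

$$
D_+\mathcal X(x^*;d):=\{w\mid\operatorname{dist}(x^*+tw,\mathcal X(p^*+td))=o(t)\text{ as }t\downarrow0\}.
$$

In the manner of [3], let $\mathcal O(p^*;d)$ be the set of points of $\mathcal O(p^*)$ that are limits of solutions $x^k\in\mathcal O(p^*+t_kd)$ with $t_k\downarrow0$.

**Theorem 3.9.** *Fix $d$, and assume that the requirement of Definition 2.4 holds for parameters of the form $p=p^*+td$, $t\ge0$. Let $\mathcal O(p^*;d)\subseteq\mathcal O'\subseteq\mathcal O(p^*)$. Suppose that, at each $x^*\in\mathcal O'$, the MPEC-CFEB holds and $\mathbb L_b(x^*;d)\subseteq D_+\mathcal X(x^*;d)$. Then $\mathcal D\mathcal V(p^*;d)$ exists in $(-\infty,+\infty]$ and equals $\inf_{x^*\in\mathcal O'}\ell(x^*;d)$.*

*Proof.* Let $t_k\downarrow0$, and define $\Delta_k$ as above with $d^k=d$. The assumed inclusion and Lemmas 3.6(a) and 3.7 give

$$
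\limsup_k\Delta_k\le\inf_{x^*\in\mathcal O'}\ell(x^*;d).
$$

If $\liminf_k\Delta_k=+\infty$, we are done. Otherwise, take a subsequence that realizes the lower limit. As in the preceding proof, solutions along a further subsequence converge to some $\bar x\in\mathcal O(p^*;d)\subseteq\mathcal O'$. Lemmas 3.6(b) and 3.7 then give $\liminf_k\Delta_k\ge\ell(\bar x;d)>-\infty$. $\square$

Under the hypotheses of [11, Theorem 3.9], we have $D_+\mathcal X(x^*;d)=\mathbb L(x^*;d)$ by [11, Lemma 3.5]. Under Robinson stability in direction $d$, which is assumed in [3, Proposition 4.3], the same equality holds by [11, Lemma 3.3]. Thus Theorem 3.9 contains both results and weakens their rank assumption to the MPEC-CFEB.

For nonlinear programs, Janin's rank conditions on all subfamilies of gradients reduce to a single one. It is the critical regularity condition of [14], imposed only at $p=p^*$.

**Corollary 3.10.** *Let $m=0$, and let restricted inf-compactness hold around $p^*$. Suppose that the MFCQ holds at each $x^*\in\mathcal O(p^*)$ and that the family*

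$$
\{\nabla_xh_j(x,p^*)\mid j=1,\dots,m_2\}\cup\{\nabla_xg_i(x,p^*)\mid i\in I_c^*\}
$$

*has constant rank for $x$ near $x^*$. Here $I_c^*$ indexes the active inequalities whose gradients at $(x^*,p^*)$ are orthogonal to the critical cone $C_{E_+}$. Then the conclusions of Theorem 3.8 hold.*

*Proof.* The only maximal member of $\Sigma$ is $T=E_+$, and the displayed family is labeled by $E\setminus S_T$. Apply Lemma 3.2 and Theorem 3.8. $\square$

In the following example, both constraint qualifications of Proposition 2.5 fail while Theorem 3.8 applies.

*Example 3.11.* At $p^*=0$, consider

$$
\begin{aligned}
\min_x\quad&(x_1-p_2)^2+(x_3-p_2)^2+x_2+x_4\\
\text{s.t.}\quad&h(x,p):=x_2e^{x_3}-x_4-p_1=0,\\
&0\le x_1\perp x_2\ge0,\qquad0\le x_3\perp x_4\ge0,
\end{aligned}
$$

with $(G_1,H_1,G_2,H_2)=(x_1,x_2,x_3,x_4)$. We have $\mathcal O(0)=\{0\}$. Restricted inf-compactness holds because the objective is coercive on $\mathbb R^4_+$, uniformly for bounded $p$.

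The family $\{\nabla_xh,\nabla_xH_1,\nabla_xH_2\}$ has rank two at the origin and rank three where $x_2\ne0$. So MPEC-RCR regularity fails. The abnormal M-multipliers are given by $u=0$ and $v=(\mu,-\mu)$ with $\mu\in\mathbb R$. So the MPEC-NNAMCQ fails as well.

For $\mu\ne0$, the set $S(\eta)$ is $\{G_1\}$ or $\{G_2\}$. Deleting either gradient lowers the rank from four to three, so the MPEC-BNNAMCQ holds.

The facial sets are $\{H_1,H_2\}$ and the subsets of $\{G_1,G_2\}$. For the first, the gradients of $h,G_1,G_2$ are linearly independent. For the others, (3.2) holds with $Z_0=Z\setminus\{h\}$, because $x_2=x_4=0$ implies $h(x,0)=0$. Hence the MPEC-FEB holds.

Theorem 3.8 now gives $\mathcal V(p)=|p_1|+o(\|p\|)$. On the other hand, let $a>0$. Then $\mathcal V(0,a)=0$, whereas $p_1\neq0$ forces $x_1=0$ or $x_3=0$, so that $\mathcal V(p_1,a)\ge a^2$. Thus $\mathcal V$ is not continuous on any neighborhood of $p^*$.

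Robinson stability also fails in every direction $d$ with $d_1\ne0$. Indeed, at $p=td$ the point $(a,0,a,0)$ has residual $t|d_1|$, while its distance from $\mathcal X(td)$ is at least $a$.

The improvement is already strict for nonlinear programs. At the origin, the constraints $x_1\le0$ and $x_1e^{x_2}\le0$ satisfy the MFCQ and the MPEC-FEB, but not RCR regularity.

## 4. Necessity of the constraint qualifications

In this section we fix the unperturbed constraint functions and a feasible point. We translate so that $x^*=0$ and $p^*=0$.

A *perturbation* is any $C^1$ family of constraint functions, with any number of parameters, that equals the given functions at $p=0$. It is *additive* if $\Phi(x,p)=\Phi^0(x)+\theta(p)$ and the remaining constraint functions do not depend on $p$. The *canonical* perturbation is the additive one with $p\in\mathbb R^E$ and $\theta(p)=p$.

Given a perturbation, we call a $C^1$ objective *admissible* if $\mathcal O(0)=\{0\}$ and restricted inf-compactness holds around $0$.

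For $S\in\Sigma$ and $\xi\in\mathbb R^E$, put

$$
\varphi_S(\xi):=\inf\Big\{\sum_{i\in E\setminus S}y_i\ \Big|\ y\in K,\ y-\xi\in\operatorname{range}A\Big\}.
$$

The failure of either constraint qualification produces the same kind of gap.

**Lemma 4.1.** *Suppose that the MPEC-FEB or the MPEC-BNNAMCQ fails at $0$. Then there are $S\in\Sigma$, $\gamma>0$, an open set $U\subseteq\mathbb R^E$, a point $\xi^*\in\operatorname{cl}U$, and sequences $t_k\downarrow0$, $0\ne x^k\to0$, and $\xi^k$ such that*

$$
\varphi_S\ge\gamma\text{ on }U,\qquad\Phi^0(x^k)+\xi^k\in K_S,\qquad\xi^k/t_k\to\xi^*.\tag{4.1}
$$

*If the MPEC-FEB fails, one can take $\xi^*\in U$.*

*Proof.* Suppose first that a facial set $S$ has no error bound, and use the notation of Lemma 3.2. There are $x^k\to0$ with

$$
\Phi^0_{Z_0}(x^k)=0,\qquad\Phi^0_S(x^k)\ge0,\qquad t_k:=\|\Phi_Z^0(x^k)\|>0 .
$$

Put $\xi^k_Z:=-\Phi^0_Z(x^k)$ and $\xi_S^k:=0$. Along a subsequence, $t_k\downarrow0$ and $\xi^k/t_k\to\xi^*$, where $\|\xi^*_Z\|=1$ and $\xi^*_{Z_0}=0$.

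Since $A_{Z_0}w=0$ implies $A_Zw=0$, the number $2\gamma:=\operatorname{dist}(\xi^*_Z,\operatorname{range}A_Z)$ is positive. Let $U:=\mathcal B_\gamma(\xi^*)$. If $\xi\in U$, $y\in K$, and $y-\xi\in\operatorname{range}A$, then $\sum_{i\in Z}y_i\ge\|y_Z\|\ge\gamma$. This proves (4.1).

Suppose next that the MPEC-BNNAMCQ fails. By Lemma 3.4, there are a basic set $S$ and a nonzero $\eta\in N_S\cap\ker A^\top$. Since $S$ is basic, there is $L>0$ with $\|Aw\|\le L\|A_{E\setminus S}w\|$ for all $w$. Let $\xi^*$ equal $1$ on $S$ and $0$ elsewhere. Choose $\gamma>0$ with $(1+2L)\gamma<1$, and set

$$
U:=\{\xi\in\mathcal B_\gamma(\xi^*)\mid\eta^\top\xi>0\}.
$$

As $\eta^\top\xi^*=0$ and $\eta\ne0$, we have $\xi^*\in\operatorname{cl}U$.

Assume that $\xi\in U$, $y=\xi+Aw\in K$, and $\sum_{i\notin S}y_i<\gamma$. Then $\|A_{E\setminus S}w\|<2\gamma$, so $\|y-\xi^*\|<(1+2L)\gamma<1$. Hence $S\subseteq\operatorname{supp}y\in\Sigma$, and therefore $S\cup\{j\}\in\Sigma$ for every $j\in\operatorname{supp}y$. The definition of $N_S$ now gives $\eta^\top y\le0$. But $\eta^\top y=\eta^\top\xi>0$, a contradiction. Thus $\varphi_S\ge\gamma$ on $U$.

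To finish, take any $t_k\downarrow0$ and any $x^k$ with $\|x^k\|=t_k^2$, and put $\xi^k:=t_k\xi^*-\Phi^0(x^k)$. $\square$

**Theorem 4.2.** *The following statements are equivalent.*

(i) *The MPEC-FEB and the MPEC-BNNAMCQ hold at $0$.*

(ii) *For every perturbation and every admissible objective, $\mathcal V$ is Hadamard directionally differentiable at $0$ and (2.3) holds.*

(iii) *For every additive perturbation with a scalar parameter and every admissible objective, $\lim_{t\downarrow0}t^{-1}(\mathcal V(t)-\mathcal V(0))$ exists in $[-\infty,+\infty]$.*

(iv) *The conclusion of* (ii) *holds for the canonical perturbation and every admissible objective that is a linear combination of constraint functions plus a $C^\infty$ function of $x$.*

*Proof.* Theorem 3.8 shows that (i) implies (ii), and (ii) contains (iii) and (iv). Assume now that (i) fails, and take the data of Lemma 4.1. Put $R_k:=\|x^k\|$.

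To refute (iii) and (iv), we use additive perturbations and objectives of the form

$$
f(x,p):=\sum_{i\in E_+\setminus S}\Phi_i(x,p)+\psi(x),\tag{4.2}
$$

where $\psi$ is $C^1$ and coercive, $\psi(0)=0$, and $\psi>0$ elsewhere. Each $\Phi_i$ with $i\in E_+$ is nonnegative on all of $\mathcal X(p)$, so $f\ge\psi$ there. Hence $f$ is admissible, $\mathcal V(0)=0$, and $\mathcal V\ge0$. Moreover, by (2.2) and (4.1), for large $k$,

$$
\theta(p)=\xi^k\quad\Longrightarrow\quad x^k\in\mathcal X(p)\ \text{ and }\ \mathcal V(p)\le\psi(x^k).\tag{4.3}
$$

*Step 1: (iv) fails.* We may assume that $R_k$ decreases strictly. Let $\chi(s):=e^{-1/s}$ for $s>0$ and $\chi(s):=0$ otherwise. Put

$$
\psi(x):=\|x\|^2\chi(\|x\|^2-R_1^2)+\sum_{j\ge1}2^{-j}t_j\,\chi(\|x\|^2-R_j^2).
$$

This function is $C^\infty$, has the properties required in (4.2), and satisfies $\psi(x^k)\le2^{-k}t_k$.

For the canonical perturbation, $\nabla\psi(0)=0$ gives $\ell(0;\xi)=\varphi_S(\xi)$. If (iv) held, then $\mathcal D\mathcal V(0;\cdot)\ge\gamma$ on $U$ by (2.3), while $\mathcal D\mathcal V(0;\xi^*)=0$ by (4.3). This contradicts the continuity in Proposition 2.2.

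*Step 2: a function that dominates the nonlinearity.* Let $\rho(x):=\Phi^0(x)-Ax$, and define

$$
\omega(r):=r+\max_{\|x\|\le r}\|\nabla\Phi^0(x)-A\|,\qquad\Psi(r):=\int_0^r\sqrt{\omega(s)}\,ds .
$$

The function $\omega$ is continuous and increasing, with $\omega(0)=0$. So $\Psi$ is $C^1$, strictly increasing, and unbounded. Furthermore,

$$
\Psi(r)\le r\sqrt{\omega(r)},\qquad\|\rho(x)\|\le\int_0^{\|x\|}\omega(s)\,ds\le\sqrt{\omega(\|x\|)}\,\Psi(\|x\|).\tag{4.4}
$$

*Step 3: separation of scales.* Choose $\zeta^k\to\xi^*$ and $\delta_k>0$ such that the closed ball of radius $\delta_k$ about $\zeta^k$ lies in $U$. We select recursively a subsequence of $(x^k,t_k,\xi^k)$, which we relabel, together with numbers $1\ge\beta_1\ge\beta_2\ge\dots>0$ and $s_k>0$.

Given the $k$th term of the subsequence, choose $\beta_k$ so that

$$
\beta_k\Psi(R_k)\le t_k/k.\tag{4.5}
$$

Then choose $s_k\le t_k/4$ so small that

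$$
\gamma s_k<\beta_k\Psi(R_k/2),\qquad\text{and}\qquad\Psi(\|x\|)\le\gamma s_k\ \Longrightarrow\ \|\rho(x)\|\le\delta_ks_k.\tag{4.6}
$$

This is possible by (4.4). Finally, choose the next term so that

$$
t_{k+1}\le s_k/4,\qquad R_{k+1}\le R_k/4,\qquad\Psi(2R_{k+1})\le\gamma s_k.\tag{4.7}
$$

*Step 4: the perturbation and the objective.* Fix a $C^\infty$ function $b:\mathbb R\to[0,1]$ with $b(1)=1$ and $b=0$ outside $(1/2,2)$. Define

$$
\theta(p):=p\,\xi^*+\sum_k\Big[b(p/t_k)(\xi^k-t_k\xi^*)+b(p/s_k)\,s_k(\zeta^k-\xi^*)\Big],
$$

$$
\psi(x):=\Psi(\|x\|)\Big[1-\sum_k(1-\beta_k)\,b(\|x\|/R_k)\Big].
$$

In each sum, at most one bump is nonzero at any point.

The terms of the first sum have derivatives that tend to zero uniformly as $k\to\infty$, because $\xi^k/t_k\to\xi^*$ and $\zeta^k\to\xi^*$. Hence $\theta$ is $C^1$, with

$$
\theta(0)=0,\qquad\theta(t_k)=\xi^k,\qquad\theta(s_k)=s_k\zeta^k.
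$$

By (4.4), $0<\psi(x)\le\|x\|\sqrt{\omega(\|x\|)}$ and $\|\nabla\psi(x)\|\le(1+2\max|b'|)\sqrt{\omega(\|x\|)}$ for $x\ne0$. Hence $\psi$ is $C^1$ and has the properties required in (4.2).

*Step 5: (iii) fails.* By (4.3) and (4.5),

$$
0\le\mathcal V(t_k)\le t_k/k\quad\text{for large }k.\tag{4.8}
$$

We claim that $\mathcal V(s_k)\ge\gamma s_k$ for large $k$. Let $x\in\mathcal X(s_k)$. If $\psi(x)>\gamma s_k$, then $f(x,s_k)>\gamma s_k$. So assume that $\psi(x)\le\gamma s_k$.

For $\|x\|\ge R_k/2$ we would have $\psi(x)\ge\beta_k\Psi(R_k/2)>\gamma s_k$. Hence $\|x\|<R_k/2$. If $\|x\|\ge2R_{k+1}$, then $\Psi(\|x\|)=\psi(x)\le\gamma s_k$. If $\|x\|<2R_{k+1}$, then $\Psi(\|x\|)\le\gamma s_k$ by (4.7). In both cases, (4.6) gives $\|\rho(x)\|\le\delta_ks_k$, and so

$$
\xi:=\zeta^k+\rho(x)/s_k\in U.
$$

For large $k$, (2.2) applies at $(x,s_k)$ and yields

$$
y:=\Phi(x,s_k)/s_k=\xi+A(x/s_k)\in K.
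$$

Since $y$ vanishes on $E_0$,

$$
f(x,s_k)\ge s_k\sum_{i\in E\setminus S}y_i\ge s_k\varphi_S(\xi)\ge\gamma s_k .
$$

This proves the claim. With (4.8), we obtain

$$
\liminf_{t\downarrow0}\frac{\mathcal V(t)-\mathcal V(0)}{t}=0<\gamma\le\limsup_{t\downarrow0}\frac{\mathcal V(t)-\mathcal V(0)}{t},
$$

so (iii) fails. $\square$

The objective and the perturbation that refute (iii) are in general only $C^1$. Statement (iv) shows that, for $C^\infty$ constraints, both conditions remain necessary for the full conclusion of (ii) even if only $C^\infty$ data are allowed.

Under the MPEC-NNAMCQ, the counterexample can be taken linear in the parameter.

**Corollary 4.3.** *Suppose that the MPEC-NNAMCQ holds at $0$. Then the MPEC-FEB holds at $0$ if and only if $\mathcal D\mathcal V(0;1)$ exists for every additive perturbation $\theta(p)=p\,\xi$, with $\xi\in\mathbb R^E$, and every admissible objective.*

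*Proof.* The "only if" part follows from Theorem 3.8. Suppose that the MPEC-FEB fails. By Lemma 4.1, we can take $\zeta^k=\xi^*$ in Step 3. Keep the function $\psi$ of Step 4, but use $\theta(p):=p\,\xi^*$. The proof that $\mathcal V(s_k)\ge\gamma s_k$ is unchanged.

By (4.1), $\operatorname{dist}(\Phi^0(x^k)+t_k\xi^*,K)=o(t_k)$. Remark 3.5 and Proposition 2.1 provide $\tilde x^k\in\mathcal X(t_k)$ with $\|\tilde x^k-x^k\|=o(t_k)$. Since $\Phi^0$ and $\psi$ are Lipschitz near $0$,

$$
0\le\mathcal V(t_k)\le f(\tilde x^k,t_k)=\psi(x^k)+o(t_k)=o(t_k).
$$

Hence $\mathcal D\mathcal V(0;1)$ does not exist. $\square$

Neither of the two conditions in Theorem 4.2(i) implies the other.

*Example 4.4.* A linear equality constraint written twice satisfies the MPEC-FEB but not the MPEC-BNNAMCQ.

For the converse, consider at the origin the constraints

$$
g_1(x):=x_2+x_1^2\le0,\qquad g_2(x):=x_2-x_1^2\le0,
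$$

of the type used by Gauvin and Tolle [8]. The MFCQ holds. The empty set is facial and violates (3.2), because $g_2$ does not vanish on the curve $\{g_1=0\}$. By Corollary 4.3, some admissible $C^1$ objective and some linear perturbation of the right-hand sides give a value function that is not directionally differentiable.

## References

[1] R. Andreani, R. Behling, G. Haeser, and P. J. S. Silva, *On second-order optimality conditions in nonlinear optimization*, Optim. Methods Softw., 32 (2017), pp. 22–38.

[2] R. Andreani, G. Haeser, M. da Rosa, and T. P. Silveira, *Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming*, preprint, arXiv:2612.11373, 2026.

[3] K. Bai and J. J. Ye, *Directional necessary optimality conditions for bilevel programs*, Math. Oper. Res., 47 (2022), pp. 1169–1191.

[4] K. Bai and J. J. Ye, *Directional derivative of the value function for parametric set-constrained optimization problems*, preprint, arXiv:2311.03604, 2023.

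[5] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley Interscience, New York, 1983.

[7] J. Gauvin and F. Dubeau, *Differential properties of the marginal function in mathematical programming*, Math. Program. Stud., 19 (1982), pp. 101–119.

[8] J. Gauvin and J. W. Tolle, *Differential stability in nonlinear programming*, SIAM J. Control Optim., 15 (1977), pp. 294–311.

[9] H. Gfrerer and B. S. Mordukhovich, *Robinson stability of parametric constraint systems via variational analysis*, SIAM J. Optim., 27 (2017), pp. 438–465.

[10] F. J. Gould and J. W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., 20 (1971), pp. 164–172.

[11] L. Guo, G.-H. Lin, J. J. Ye, and J. Zhang, *Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 1206–1237.

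[12] X. M. Hu and D. Ralph, *A note on sensitivity of value functions of mathematical programs with complementarity constraints*, Math. Program., 93 (2002), pp. 265–279.

[13] R. Janin, *Directional derivative of the marginal function in nonlinear programming*, Math. Program. Stud., 21 (1984), pp. 110–126.

[14] L. Minchenko and A. Leschov, *On strong and weak second-order necessary optimality conditions for nonlinear programming*, Optimization, 65 (2016), pp. 1693–1702.

[15] L. Minchenko and S. Stakhovski, *Parametric nonlinear programming problems under the relaxed constant rank condition*, SIAM J. Optim., 21 (2011), pp. 314–332.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
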